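# Minimax rates for the inter-arrival time density of Markov renewal processes under spectral assumptions on the embedded chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stationary Markov renewal process, let each inter-arrival time be a known power of the jump size times an independent factor. Greenwood, Schick and Wefelmeyer estimate the inter-arrival time density at a point with rate $n^{-1/2}$ if the density is Hölder there with exponent $\xi>1/2$. We determine the minimax rates for $\xi<1/2$, under uniform ergodicity and fixed, sufficiently large bounds on weighted densities and on a second moment. The rates depend on the singular values of the transition operator. If the sum of their $r$-th powers is bounded, $1\le r\le2$, the rate is the smaller of $n^{-2\xi/(2\xi+1)}$ and $(\log n/n)^{1/r-1/2}$. No estimator attains $n^{-1/2}$ uniformly for any $\xi<1/2$, even over reversible chains whose transition operator has rank at most two. For independent states the critical exponent is $1/4$.

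*AMS 2020 subject classifications.* Primary: 62G07, 62M05; secondary: 62C20, 62G20.

*Keywords.* Local von Mises statistic, minimax lower bound, Schatten class, Riesz product.

## 1 Introduction

Suppose we observe a Markov renewal process $(X_j,T_j)$ for $j=0,\dots,n$, with $T_0=0$. The embedded chain is real-valued and stationary, with transition density $q$ and stationary density $p_1$. Denote its jumps by $D_j=X_j-X_{j-1}$. In the model of Greenwood, Schick and Wefelmeyer (2011),
$$T_j-T_{j-1}=|D_j|^\alpha W_j .$$
Here $\alpha>0$ is known, and the positive factors $W_j$ are i.i.d. with unknown density $g$ and independent of the chain. The target is the density $\varrho$ of $T_j-T_{j-1}$ at a point $v>0$. With a kernel $k$ and $k_b(x)=k(x/b)/b$, these authors use the local von Mises statistic
$$\hat\varrho=\frac1{n^2}\sum_{j=1}^n\sum_{l=1}^n k_b(v-|D_j|^\alpha W_l).\tag{1.1}$$
Under uniform ergodicity and boundedness and continuity conditions, they obtain the rate $n^{-1/2}$ if $\varrho$ is Hölder at $v$ with exponent $\xi>1/2$.

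We ask how far the exponent $1/2$ can be lowered, and what is possible below it. The answer depends on the singular values $1=s_1\ge s_2\ge\cdots$ of the transition operator. They measure dependence and are unchanged when the states are relabeled. For example, a mixture $q(x,y)=\sum_{l\le m}w_l(x)f_l(y)$ has rank at most $m$, however rough its weights and components are. Under conditions (A1)–(A4) of Section 2, we find the following minimax rates for $\xi<1/2$.

| Embedded chain | Minimax rate |
|---|---|
| no further restriction | $n^{-2\xi/(2\xi+1)}$ |
| $\sum s_l^r$ bounded, $1\le r\le2$ | $\min\{n^{-2\xi/(2\xi+1)},(\log n/n)^{1/r-1/2}\}$ |
| reversible, rank at most two | $(\log n/n)^{1/2}$ |
| independent states | $(\log n/n)^{1/2}$ if $\xi<1/4$; $n^{-1/2}$ if $\xi\ge1/4$ |

Thus the exponent $1/2$ cannot be lowered once a single nontrivial singular value is allowed. For trace class operators ($r=1$), however, every positive exponent gives the parametric rate up to a factor $(\log n)^{1/2}$. This requires a new estimator: for $\xi<1/2$, the statistic (1.1) with a nonnegative kernel and a nonrandom bandwidth does not improve on the first row, even for independent states.

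For independent observations, root-$n$ consistency of local U-statistics is due to Frees (1994) and Giné and Mason (2007), and we use a statistic of their type in the last row. The first row is the analogue of the rate for $\int f^2$ in Bickel and Ritov (1988) and Birgé and Massart (1995), with $\xi$ in place of twice the smoothness of $f$. Closest to the second row is work on sparse sequences. Cai and Low (2005) and Collier, Comminges and Tsybakov (2017) estimate quadratic functionals by thresholding; on $\ell_r$-balls the sparse rate has exponent $1-r/2$. Bradic et al. (2019) have a lower bound of the same form for approximately sparse regression, including a logarithmic loss at the boundary of the parametric regime. In our problem only one of two factors is sparse, and the exponent $1/r-1/2$ is strictly smaller for $1<r<2$. The sparsity comes from the model: the characteristic function of a jump is the diagonal of the transition operator along the exponentials.

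The main work lies in the lower bounds. To obtain the logarithms we hide about $n/\log n$ frequencies in bounded densities, using the complex products of Salem and Zygmund (1947). The resulting perturbation of $g$ may be detectable from the data. We show that the individual frequencies nevertheless cannot be located, by a leave-one-out argument as in the cavity method for spin glasses. We then restrict the second moment of the likelihood ratio to pairs of parameters with small overlap. Such restricted moments are studied by Bandeira et al. (2022).

Section 2 states the result and proves the upper bounds. Section 3 proves the lower bounds.

## 2 Result

Fix $\alpha,v>0$ and $0<\xi\le1$, and set $\beta=1/\alpha$. The observations are equivalent to $X_0,\dots,X_n,W_1,\dots,W_n$. Let $d$ and $h$ be the densities of $D_1$ and $|D_1|^\alpha$, and let $\chi(w)=wg(w)$. Then
$$z\varrho(z)=E[\chi(z|D_1|^{-\alpha})],\qquad z>0.\tag{2.1}$$
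For a constant $B\ge2$, let $\mathcal P$ be the class of models with the following properties.

**(A1)** $\sup_x\int|q^{(m)}(x,y)-p_1(y)|\,dy\le Be^{-m/B}$ for the $m$-step transition densities, $m\ge1$.

**(A2)** $E[X_0^2]\le B$, and $(1+x^2)p_1(x)\le B$ and $(1+x^2)d(x)\le B$ for all $x$.

**(A3)** $\chi\le B$, and $\chi$ and $z\mapsto zh(z)$ are continuous.

**(A4)** $|\varrho(z)-\varrho(v)|\le B|z-v|^\xi$ for $|z-v|\le v/2$.

These are uniform versions of the assumptions of Greenwood et al. (2011), except that (A2) is stronger than their requirement that $zh(z)$ be bounded.

Let $Qf(x)=\int q(x,y)f(y)\,dy$ act on $L_2(p_1)$. For $r>0$, let $\mathcal S_r$ consist of the models in $\mathcal P$ for which $Q$ is compact and $\sum_{l\ge2}s_l^r\le B$. Let $\mathcal Q_2$ consist of the models in $\mathcal P$ with a reversible chain and $Q$ of rank at most two, and $\mathcal Q_1$ of those with independent states. Then $\mathcal Q_1\subset\mathcal Q_2\subset\mathcal S_r\subset\mathcal P$, and $\mathcal S_r$ increases with $r$. The *minimax risk* over a class $\mathcal C$ is
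$$R_n(\mathcal C)=\inf_{t_n}\sup_{\mathcal C}\big(E[(t_n-\varrho(v))^2]\big)^{1/2},$$
where $t_n$ ranges over all estimators. The letters $c$ and $C$ denote positive constants that do not depend on $n$, the bandwidth or the model.

**Theorem 1.** *Let $B\ge B_0$, where $B_0$ depends only on $\alpha$ and $v$. The following hold as $n\to\infty$.*

*(a) If $\xi\ge1/2$, then $R_n(\mathcal C)\asymp n^{-1/2}$ for each of the above classes.*

*(b) If $\xi<1/2$, then $R_n(\mathcal P)\asymp n^{-2\xi/(2\xi+1)}$, and for $1\le r\le2$,*
$$R_n(\mathcal S_r)\asymp\min\Big\{n^{-2\xi/(2\xi+1)},\Big(\frac{\log n}{n}\Big)^{1/r-1/2}\Big\}.$$

*(c) If $\xi<1/2$ and $0<r\le1$, then $R_n(\mathcal Q_2)\asymp R_n(\mathcal S_r)\asymp(\log n/n)^{1/2}$.*

*(d) $R_n(\mathcal Q_1)\asymp(\log n/n)^{1/2}$ if $\xi<1/4$, and $R_n(\mathcal Q_1)\asymp n^{-1/2}$ if $\xi\ge1/4$.*

*Proof of the upper bounds.* Let $k$ be a bounded density supported in $[-1,1]$, and let $b\le v/2$. Set $\Phi(t,w)=k_b(v-|t|^\alpha w)$, $G(t)=E[\Phi(t,W_1)]$ and $c_0=4\beta/v$. The substitution $z=|t|^\alpha w$ and (A3), (A4) give
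$$\int\Phi(t,w)\frac{dt}{|t|}\le c_0,\qquad G\le\frac{2B}v,\qquad \Big|\int G(t)d(t)\,dt-\varrho(v)\Big|\le Bb^\xi.\tag{2.2}$$
Put $\Psi_w(t)=\Phi(t,w)/(1+it)$ and $\Psi(t)=G(t)/(1+it)$. Since $\Phi\le C/b$,
$$\|\Psi_w\|_1\le c_0,\qquad\|\Psi_w\|_2^2\le C/b,\qquad\|\Psi\|_2\le C.$$
By (A2), the function $d_1(t)=(1+it)d(t)$ satisfies $\|d_1\|_2^2\le B$.

Write $\mathcal Ff(\omega)=\int f(t)e^{-2\pi i\omega t}dt$, and $\Pi_Sf=\mathcal F^{-1}(1_S\mathcal Ff)$ for $S\subset\mathbb R$. Let $\bar\Psi$ be an average of at least $n/3$ of the $\Psi_{W_j}$, and consider
$$\hat\varrho_S=\frac1n\sum_{j=1}^n(1+iD_j)\,\Pi_S\bar\Psi(D_j).$$
We first show that, for nonrandom $S$,
$$E\Big|\hat\varrho_S-\int d_1\Pi_S\Psi\Big|^2\le\frac Cn+\frac C{n^2}E\|\Pi_S\Psi_{W_1}\|_2^2.\tag{2.3}$$
The operator $f\mapsto Q^mf-\int fp_1$ has norm at most $2$ on $L_1(p_1)$ and at most $Be^{-m/B}$ on $L_\infty(p_1)$. By interpolation, its norm on $L_2(p_1)$ decays geometrically. Hence $\operatorname{Var}\sum_jf(D_j)\le CnE|f(D_1)|^2$.

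By (A2), the variance of $\hat\varrho_S$ given the $W_j$ is therefore at most $C\|\Pi_S\bar\Psi\|_2^2/n$. The expectation of this is bounded as in (2.3). The conditional mean is $\int\bar\Psi f$ with $f=\Pi_{-S}d_1$. It has variance at most $C/n$, because
$$E\Big|\int\Psi_{W_1}f\Big|^2\le c_0\int E|\Psi_{W_1}|\,|f|^2\le C\|d_1\|_2^2 .$$
This proves (2.3).

If $S=\mathbb R$ and $\bar\Psi$ uses all the $W_j$, then $\hat\varrho_S$ is (1.1). Its mean squared error on $\mathcal P$ is thus at most $C(n^{-1}+n^{-2}b^{-1}+b^{2\xi})$. The choice $b=n^{-2/(2\xi+1)}$ gives the upper bound in (a) and the bound $n^{-2\xi/(2\xi+1)}$ in (b).

Next we show that $\varphi(\omega)=E[(1+iD_1)e^{2\pi i\omega D_1}]$ satisfies
$$\|\varphi\|_r\le C\quad\text{on }\mathcal S_r,\qquad1\le r\le2.\tag{2.4}$$
Since $D_1=X_1-X_0$, it suffices to treat $E[X_0^me^{-2\pi i\omega X_0}X_1^{m'}e^{2\pi i\omega X_1}]$ with $m,m'\in\{0,1\}$. By the singular value decomposition, this equals $\sum_ls_lA_l(\omega)A_l^*(-\omega)$, where
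$$A_l=\mathcal F(x^ma_lp_1),\qquad A^*_l=\mathcal F(x^{m'}a^*_lp_1)$$
for real orthonormal systems $(a_l)$ and $(a_l^*)$ in $L_2(p_1)$. By (A2), Bessel's inequality gives $\sum_l|A_l(\omega)|^2\le B$, and Plancherel's identity gives $\int|A_l|^2\le B$. The same holds for $A_l^*$. The functions $w_l(\omega)=|A_l(\omega)A_l^*(-\omega)|$ therefore satisfy $\sum_lw_l\le B$ and $\int w_l\le B$. Now (2.4) follows from Hölder's inequality:
$$\int\Big(\sum_ls_lw_l\Big)^r\le B^{r-1}\sum_ls_l^r\int w_l\le B^r\sum_ls_l^r .$$

We exploit (2.4) by selecting frequencies. Let $N=\lfloor n/2\rfloor$. Let $\bar\Psi_0$ be the average of the $\Psi_{W_j}$ over $j\le N$, and $\bar\Psi$ the average over $j>N$. Set
$$b=n^{-1/(2\xi)},\qquad\tau=4c_0\Big(\frac{\log(n/b)}N\Big)^{1/2},\qquad S=\{\omega:|\mathcal F\bar\Psi_0(\omega)|>2\tau\}.$$
Our estimator is the real part of $\hat\varrho_S$. It depends on neither $r$ nor $B$.

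We need a tail bound. Let $Y_j$ be real, centered and i.i.d., with $|Y_j|\le2c_0$ and variance at most $\sigma^2\le c_0^2$. For $0<\lambda\le1/(2c_0)$,
$$E\cosh\Big(\lambda\sum_{j\le N}Y_j\Big)-1\le e^{N\lambda^2\sigma^2}-1\le c_0^{-2}\sigma^2e^{N\lambda^2c_0^2}.$$
Markov's inequality with $\lambda=t/(2c_0^2)$ yields, for $c_0N^{-1/2}\le t\le c_0$,
$$P\Big(\Big|\sum_{j\le N}Y_j\Big|>Nt\Big)\le C\sigma^2e^{-Nt^2/(4c_0^2)}.$$

Put $\psi=\mathcal F\Psi$ and $S_0=\{|\mathcal F\bar\Psi_0-\psi|>\tau\}$. Applying the bound with $t=\tau/2$ to real and imaginary parts, we obtain for large $n$
$$P(\omega\in S_0)\le C(b/n)\,E|\mathcal F\Psi_{W_1}(\omega)|^2 .$$
Both the supremum and the integral of the right side are at most $C/n$. Since $S\subset\{|\psi|>\tau\}\cup S_0$, the Lebesgue measure of $S$ satisfies $E|S|\le Cn$. Moreover $\|\Pi_S\Psi_w\|_2^2\le c_0^2|S|$. We may apply (2.3) conditionally on $S$, and its right side has expectation at most $C/n$.

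It remains to bound $\int d_1(\Psi-\Pi_S\Psi)=\int_{S^c}\psi\varphi$. We have $S^c\subset\{|\psi|\le3\tau\}\cup S_0$. By (2.4) and Hölder's inequality,
$$\int_{|\psi|\le3\tau}|\psi\varphi|\le(3\tau)^{2/r-1}\|\psi\|_2^{2-2/r}\|\varphi\|_r\le C\tau^{2/r-1},$$
while
$$E\Big(\int_{S_0}|\psi\varphi|\Big)^2\le\|\varphi\|_2^2\,\|\psi\|_2^2\,\sup_\omega P(\omega\in S_0)\le C/n .$$
Together with (2.2), this gives the rate $(\log n/n)^{1/r-1/2}$ on $\mathcal S_r$. The case $r=1$ covers (c) and the first part of (d).

Finally, on $\mathcal Q_1$ we average $\Phi(X_{j'}-X_j,W_l)$ over $1\le j\le N<j'\le n$ and $1\le l\le n$. This is a three-sample U-statistic whose kernel has second moment at most $C/b$. The conditional expectation of the kernel given any two arguments has bounded second moment. Given the two states, this holds because $G$ is bounded. Given one state and $W_l$, it follows from (2.2) and (A2):
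$$E\Big(\int\Phi(t,W_1)p_1(X_0+t)\,dt\Big)^2\le c_0\int|t|\,G(t)\,E[p_1^2(X_0+t)]\,dt\le C\,E|D_1|.$$
By the Hoeffding decomposition, the mean squared error is at most $C(n^{-1}+n^{-3}b^{-1}+b^{2\xi})$. The choice $b=n^{-2}$ gives the second part of (d). □

## 3 Lower bounds

From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2[0,1]$. Let $\mathcal H$ be the set of even Lipschitz functions $\phi$ on $\mathbb R$ with $|\phi|\le1/2$ and $\phi(t+1/8)=-\phi(t)$. They have period $1/4$ and mean zero.

Let $\mu$ be the density of $1/8$ plus the sum of three independent uniform variables on $[0,1/4]$. It is continuously differentiable, supported in $[1/8,7/8]$, and symmetric about $1/2$. Its Fourier transform has triple zeros at the nonzero multiples of $4$. Hence, for polynomials $P$ of degree at most two and continuous $\psi$ of period $1/4$,
$$\int P\mu\psi=\int P\mu\int_0^1\psi .\tag{3.1}$$

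For $\phi\in\mathcal H$ we take $W_j=vU_j^{-\alpha}$, where $U_j$ has density $2(1-t)\mu(t)(1+\phi(t))$. This is a probability density by (3.1). For $u,f\in\mathcal H$ we use three types of stationary chains on $[0,1]$:

- Type 1: $q(x,y)=1+u(y)$. The states are independent.
- Type 2: $q(x,y)=1+u(x)u(y)$. The chain is reversible, has rank at most two, and $p_1=1$.
- Type 3: $q(x,y)=1+f(y-x)$. This is a random walk modulo one, and $p_1=1$.

For $0\le t\le1$, set $\delta(t)=(1-t)f(t)$ for type 3. For types 1 and 2, set
$$\delta(t)=\int_0^{1-t}u(x)u(x+t)\,dx,\qquad f(t)=\int_0^1u(x)u(x+t)\,dx=\delta(t)+\delta(1-t).$$
In all cases $D_1$ modulo one has density $1+f$, and $f$ has period $1/4$.

**Lemma 1.** *There are $c_1>0$ and $C$, depending only on $\alpha$ and $v$, such that in these models*
$$\varrho(v)=c_1(1+\langle\phi,f\rangle),$$
*and (A1)–(A4) hold whenever $B\ge C\big(1+\|\delta\|(1+\|\phi'\|)^\xi\big)$.*

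*Proof.* Condition (A1) follows from $q\ge1/2$, and (A2), (A3) are immediate. Put $\gamma(t)=(2\beta/v)t(1-t)\mu(t)$. Then $\chi(vt^{-\alpha})=v\gamma(t)(1+\phi(t))$. Since $d$ is even, (2.1) becomes
$$\varrho(v\lambda^{-\alpha})=2\lambda^\alpha\int_0^1\gamma(\lambda t)(1+\phi(\lambda t))\,d(t)\,dt.\tag{3.2}$$
The function $\gamma(1+\phi)$ is symmetric about $1/2$, so it takes the same value at $|D_1|$ as at $D_1$ modulo one. Thus $\varrho(v)=\int\gamma(1+\phi)(1+f)$, and (3.1) gives the first claim with $c_1=\int\gamma$.

For (A4), $\lambda$ ranges over a compact subset of $(0,\infty)$. Extend $d_0=d-\delta$ by zero beyond $1$. It is Lipschitz on $(0,\infty)$ with constant at most $2$. The integral in (3.2) equals
$$\int_0^1\gamma(\lambda t)d(t)\,dt+\frac1\lambda\int(\gamma\phi)(t)\,d_0(t/\lambda)\,dt+\int_0^1(\gamma\phi)(\lambda t)\,\delta(t)\,dt .$$
The first two terms are uniformly Lipschitz in $\lambda$. The third is bounded by $C\|\delta\|$, and its derivative by $C\|\delta\|(1+\|\phi'\|)$. Now use $\min(1,x)\le x^\xi$. □

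We next define a prior, depending on integers $K\le M$ with $K$ large. Let $\theta_l=(\omega_l,\eta_l,\sigma_l)$, $l=1,\dots,K$, be independent and uniform on $\{4,12,\dots,8M-4\}\times\{-1,1\}^2$. Put $\varepsilon=K^{-1/2}$ and $e_\omega(t)=\cos(2\pi\omega t)$. For a vector of signs $\zeta$, let
$$I_\zeta=\operatorname{Im}\prod_{l=1}^K(1+i\varepsilon\zeta_le_{\omega_l})=\sum_{|J|\text{ odd}}(-1)^{(|J|-1)/2}\varepsilon^{|J|}\zeta_Je_J.\tag{3.3}$$
Here $J\subset\{1,\dots,K\}$, $\zeta_J=\prod_{l\in J}\zeta_l$ and $e_J=\prod_{l\in J}e_{\omega_l}$. The product and all its subproducts have modulus at most $\sqrt e<2$. Writing $\sigma\eta$ for the coordinatewise product, set
$$\phi=\frac{I_\eta}4,\qquad u=\frac{I_\sigma+I_{\sigma\eta}}8,\qquad F=\varepsilon\sum_l\eta_le_{\omega_l}.$$
For type 3, let $f$ be $aF$ truncated at $\pm1/2$, where $0<a\le1$. Then $\phi,u,f\in\mathcal H$. Orthogonality of the $\eta_J$ and the bound $\binom Km\varepsilon^{2m}\le1/m!$ give
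$$E\|\phi'\|^2\le CM^2\sum_J|J|^2\varepsilon^{2|J|}\le CM^2.\tag{3.4}$$

Fix a type. Let $P_\theta$ be the law of the data. Let $P^0_\theta$ be the law with the same $\phi$ but with independent uniform states. By Lemma 1, the latter model lies in $\mathcal Q_1$ and has $\varrho(v)=c_1$ for every $\theta$. Denote the mixtures over $\theta$ by $\bar P$ and $\bar P^0$.

Draw $\theta$ from the prior, the data from $P_\theta$, and then $\theta^*$ from the posterior, independently of $\theta$ given the data. We call $(\theta,\theta^*)$ a *posterior pair*. Each member has the prior as its marginal law. Let $L_\theta$ be the Lebesgue density of $(X_0,\dots,X_n)$ under $P_\theta$, and put $\Gamma(\theta,\theta^*)=\int L_\theta L_{\theta^*}$.

**Lemma 2.** *Let the set $A$ contain a posterior pair with probability at least $1-\vartheta$. Suppose that, for all $\omega,\eta,\theta^*$, the average of $1_A\Gamma$ over $\sigma\in\{-1,1\}^K$ is at most $1+\vartheta$. Then the total variation distance between $\bar P$ and $\bar P^0$ is at most $(3\vartheta)^{1/2}$.*

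*Proof.* Let $\nu$ be the posterior given only $W_1,\dots,W_n$. Under $\nu$, the vector $\sigma$ is uniform and independent of $(\omega,\eta)$. The likelihood ratio is $L=d\bar P/d\bar P^0=\int L_\theta\,\nu(d\theta)$. Given the data, a posterior pair lies in $A$ with probability
$$Z=L^{-2}\iint1_AL_\theta L_{\theta^*}\,\nu(d\theta)\,\nu(d\theta^*).$$
With $E^0$ denoting expectation under $\bar P^0$, the assumptions give $E^0[LZ]\ge1-\vartheta$ and $E^0[L^2Z]\le1+\vartheta$. As $0\le Z\le1$, it follows that $E^0[(LZ-1)^2]\le3\vartheta$. The distance is $E^0(1-L)_+\le E^0|1-LZ|$. □

**Lemma 3.** *Let $\pi_l$ be the conditional law of $\omega_l$ given the data and all $\theta_{l'}$, $l'\ne l$. With an absolute constant $C$, for each type and all $m\ge1$,*
$$E\sum_\omega\pi_l(\omega)^2\le\frac{e^{Cn/K}}M,\qquad E\max_\omega\pi_l(\omega)\le4M^{-1+1/m}e^{Cmn/K}.$$

*Proof.* Fix the $\theta_{l'}$ with $l'\neq l$. Define $P_-$ like $P_\theta$, but omit the $l$-th factor in (3.3) and the $l$-th summand of $F$. This changes $\phi$, $u$ and $f$ uniformly by $O(\varepsilon)$, and they remain in $\mathcal H$.

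For $\theta_l=z$, the ratio $\Lambda_z=dP_\theta/dP_-$ is thus a product of $2n+1$ factors $1+\Delta_j$, one for each observation. The $\Delta_j$ are martingale differences under $P_-$, and $|\Delta_j|\le C\varepsilon$. Since $|\log\Lambda_z-\sum\Delta_j|\le Cn/K$, Hoeffding's lemma gives
$$E_-[\Lambda_z^m]\le e^{Cm^2n/K},\qquad|m|\ge1.$$

Let $\bar\Lambda$ be the average of the $4M$ ratios. The data have density $\bar\Lambda$ with respect to $P_-$, and $\theta_l=z$ has conditional probability $p(z)=\Lambda_z/(4M\bar\Lambda)$. Therefore
$$E\max_zp(z)=\frac{E_-\max_z\Lambda_z}{4M}\le\frac{(\sum_zE_-[\Lambda_z^m])^{1/m}}{4M}\le(4M)^{-1+1/m}e^{Cmn/K},$$
$$E\sum_zp(z)^2=\frac1{(4M)^2}\sum_zE_-\Big[\frac{\Lambda_z^2}{\bar\Lambda}\Big]\le\frac{e^{Cn/K}}{4M}.$$
The last step uses the Cauchy–Schwarz inequality and $E_-[\bar\Lambda^{-2}]\le\max_zE_-[\Lambda_z^{-2}]$. Summing over the two signs costs a factor $4$ in each bound. □

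*Proof of the lower bounds in Theorem 1.* We begin with the parametric bound. Take independent uniform states. Let $U_1$ have density $2(1-t)\mu(t)(1+a\psi(t))$, where $\psi$ is $t(1-t)$ centered under $a=0$. For $0\le a\le1$ these models lie in $\mathcal Q_1$, since $\varrho$ is Lipschitz by (3.2). The value $\varrho(v)=(2\beta/v)E[U_1(1-U_1)]$ is affine in $a$ with positive slope. Le Cam's two-point bound with $a=0$ and $a=n^{-1/2}$ gives $R_n(\mathcal Q_1)\ge cn^{-1/2}$. This settles (a) and the second part of (d).

For the other bounds we use the following reduction. Suppose that, with prior probability at least $c_2$, the model $P_\theta$ lies in $\mathcal C\supset\mathcal Q_1$ and has $\varrho(v)\ge c_1+2\rho_n$. Suppose also that $\bar P$ and $\bar P^0$ are within $c_2/2$ in total variation. For any estimator $t_n$, the event $\{t_n\ge c_1+\rho_n\}$ has $\bar P^0$-probability at least $c_2/4$ or $\bar P$-probability at most $3c_2/4$. In either case,
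$$\sup_{\mathcal C}P(|t_n-\varrho(v)|\ge\rho_n)\ge c_2/4.\tag{3.5}$$

*Part (b).* We use type 3. Put $\kappa=1/r-1/2$, $\kappa_0=2\xi/(2\xi+1)$ and $M=\lceil n^{2-2\kappa_0}\rceil$. With a small constant $c_3\le1$, choose
$$K=n,\quad a=c_3n^{-\kappa_0}\quad\text{if }\kappa\le\kappa_0;\qquad K=\Big\lceil\frac n{c_3\log n}\Big\rceil,\quad a=K^{-\kappa}\quad\text{if }\kappa>\kappa_0 .$$
Then $a$ has the asserted order. For large $n$ we have $a\le n^{-\kappa_0}$, $aK^\kappa\le1$ and $aM^\xi\le2$.

Truncation occurs with probability tending to zero. Indeed, $P(|aF(t)|>1/4)\le2e^{-1/(32a^2)}$ by Hoeffding's inequality, and $|F'|\le16\pi MK^{1/2}$, so a union bound over a grid of polynomial size suffices.

Without truncation, the singular values $s_2,s_3,\dots$ are the moduli of the Fourier coefficients of $aF$. At most $2K$ of them are nonzero, whence
$$\Big(\sum_{l\ge2}s_l^r\Big)^{1/r}\le(2K)^\kappa a\|F\|\le2\|F\|.$$
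Also $\|\delta\|\le a\|F\|$ and $E\|F\|^2=1/2$. By (3.4), Lemma 1 and Markov's inequality, we can choose $B_0$ so that, for large $n$, the model is untruncated and lies in $\mathcal S_r$ with probability at least $63/64$.

By (3.3), $E\langle\phi,F\rangle=1/8$. Moreover $E[\langle\phi,F\rangle^2]\le1/8$. The Paley–Zygmund inequality gives $P(\langle\phi,F\rangle\ge1/16)\ge1/32$. The first assumption of the reduction therefore holds with $c_2=1/64$ and $\rho_n=c_1a/32$.

For the second assumption, put $\vartheta=c_2^2/12$. A star marks functions built from $\theta^*$. Let $A$ be the set of untruncated pairs with $na^2\langle F,F^*\rangle\le\vartheta/2$. The increments modulo one are independent, so on $A$,
$$\Gamma=(1+a^2\langle F,F^*\rangle)^n\le1+\vartheta .$$
Let $\bar\pi_l=E[\pi_l\mid\text{data}]$. For a posterior pair, Lemma 3 and the Cauchy–Schwarz and Jensen inequalities give
$$P(\omega_l=\omega^*_{l'})=E\sum_\omega\bar\pi_l(\omega)\bar\pi_{l'}(\omega)\le e^{Cn/K}/M .$$
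Since $|\langle F,F^*\rangle|\le K^{-1}\sum_{l,l'}1\{\omega_l=\omega_{l'}^*\}$, the pair misses $A$ with probability at most
$$o(1)+\frac2\vartheta\cdot\frac{na^2Ke^{Cn/K}}M .$$
The last fraction is at most $e^Cc_3^2$ if $\kappa\le\kappa_0$, and at most $n^{Cc_3-2(\kappa-\kappa_0)}$ otherwise. For small $c_3$, Lemma 2 applies and (3.5) follows. The case $r=2$ gives the bound for $\mathcal P$.

*Part (c) and the first part of (d).* We use type $j\in\{1,2\}$ for the class $\mathcal Q_j$, with $\xi<j/4$. Choose $y$ with $2/j<y<1/(2\xi)$. Set $M=\lceil n^y\rceil$ and $K=\lceil n/(c_3\log n)\rceil$. Then $\varepsilon\asymp(\log n/n)^{1/2}$ and $\varepsilon M^\xi\to0$. Taking first $m$ large and then $c_3$ small in Lemma 3, we obtain
$$\max_lE\max_\omega\pi_l(\omega)=o(n^{-2/j}).\tag{3.6}$$

We first show that, under the prior,
$$E\|\delta\|^2\le C\varepsilon^2.\tag{3.7}$$
Omitting the $l$-th factors changes $u$ by $\varepsilon\sigma_le_{\omega_l}$ times a bounded function that does not depend on $\omega_l$. Hence it changes $\delta(t)$ by $\varepsilon\langle e_{\omega_l},\psi\rangle+O(\varepsilon^2)$, where $\psi$ is bounded and independent of $\omega_l$. Bessel's inequality gives $E[\langle e_{\omega_l},\psi\rangle^2]\le C/M$. By the Efron–Stein inequality,
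$$\operatorname{Var}\delta(t)\le CK(\varepsilon^2/M+\varepsilon^4)\le C\varepsilon^2 .$$
For the mean, let $\bar e(x,x')=M^{-1}\sum_\omega e_\omega(x)e_\omega(x')$. By (3.3),
$$|E[u(x)u(x')]|\le\sum_{|J|\text{ odd}}\varepsilon^{2|J|}|\bar e(x,x')|^{|J|}\le C|\bar e(x,x')|.$$
As $\iint\bar e^2=1/(4M)$, we have $\|E\delta\|^2\le C/M$, and (3.7) follows. By (3.4), (3.7) and Lemma 1, the model lies in $\mathcal Q_j$ with probability tending to one.

Next consider $\langle\phi,f\rangle=\iint u(x)u(x')\phi(x'-x)\,dx\,dx'$, and insert (3.3). The terms containing $I_\sigma$ twice or $I_{\sigma\eta}$ twice have mean zero. In the mixed terms, $E[\sigma_J(\sigma\eta)_{J'}\eta_{J''}]$ vanishes unless $J=J'=J''$. The mean given the frequencies is therefore
$$\frac1{128}\sum_{|J|\text{ odd}}(-1)^{(|J|-1)/2}\varepsilon^{3|J|}\iint e_J(x)e_J(x')e_J(x'-x)\,dx\,dx'=\frac\varepsilon{512}+O(\varepsilon^3).$$
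Here we used that the integral is $1/4$ for singletons, and that $\binom Km\varepsilon^{3m}\le\varepsilon^m/m!$. By (3.7), $E[\langle\phi,f\rangle^2]\le C\varepsilon^2$. The Paley–Zygmund inequality now gives the first assumption of the reduction, with $\rho_n=c\varepsilon$ and some $c_2>0$.

It remains to show that the distance between $\bar P$ and $\bar P^0$ tends to zero. Telescoping the products, we write
$$u=\varepsilon\sum_l\sigma_le_{\omega_l}H_l^{\eta_l},$$
where the two functions $H_l^{\pm}$ depend only on $\theta_1,\dots,\theta_{l-1}$ and are bounded by $1/2$. The overlap $Y=\langle u,u^*\rangle$ is then
$$Y=\sum_l\sigma_lY_l,\qquad Y_l=\varepsilon\langle e_{\omega_l},H_l^{\eta_l}u^*\rangle .$$
For a posterior pair, $\omega_l$ has law $\pi_l$ given the data, $\theta^*$ and all $\theta_{l'}$ with $l'\ne l$. By Bessel's inequality,
$$E[Y_l^2]\le\varepsilon^2E\Big[\max_\omega\pi_l(\omega)\sum_\pm\sum_\omega\langle e_\omega,H_l^\pm u^*\rangle^2\Big]\le\varepsilon^2E\max_\omega\pi_l(\omega).$$
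By (3.6), there are numbers $z_n=o(n^{-2/j})$ such that $A=\{\sum_lY_l^2\le z_n\}$ contains a posterior pair with probability tending to one.

Now fix $\omega,\eta,\theta^*$, and let $E_\sigma$ denote the average over $\sigma$. Since $Y_l$ involves only $\sigma_1,\dots,\sigma_{l-1}$, we have $E_\sigma\exp(\lambda Y-\lambda^2\sum_lY_l^2/2)\le1$. Hence
$$E_\sigma[1_Ae^{\lambda Y}]\le e^{\lambda^2z_n/2},\qquad\lambda\in\mathbb R.\tag{3.8}$$
For type 1, $\Gamma=(1+Y)^{n+1}\le e^{(n+1)Y}$. As $n^2z_n\to0$, we get $E_\sigma[1_A\Gamma]\le1+o(1)$.

For type 2, write $qq^*=1+\Delta$. The function $\Delta$ is symmetric and satisfies
$$|\Delta|\le9/16,\qquad\int\Delta(x,x')\,dx=Yu(x')u^*(x').$$
Expand $\Gamma=\int\prod_{l=1}^n(1+\Delta(x_{l-1},x_l))$ over subsets of $\{1,\dots,n\}$. Each term factors over the maximal runs of consecutive indices. Integrating out the two end variables shows that a run of length $m$ contributes at most $Y^2(9/16)^{m-1}$ in modulus. A subset is determined by the starting points and lengths of its runs, so
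$$\Gamma\le\Big(1+Y^2\sum_{m\ge1}(9/16)^{m-1}\Big)^n\le e^{3nY^2}.$$
The right side is the mean of $e^{\lambda Y}$ for $\lambda$ normal with mean zero and variance $6n$. As $nz_n\to0$, (3.8) gives $E_\sigma[1_A\Gamma]\le(1-6nz_n)^{-1/2}=1+o(1)$.

For both types, Lemma 2 applies with $\vartheta\to0$, and (3.5) completes the proof. □

We close with two further consequences of the construction.

1. Let $\xi<1/2$, and let $k$ be as in Section 2. For large $n$ and every nonrandom $b\le v/2$, the maximal root mean squared error of (1.1) over $\mathcal Q_1$ is at least $cn^{-2\xi/(2\xi+1)}$.

   If $b\le n^{-2/(2\xi+1)}$, take $u=\phi=0$. Conditioning on the chain and using $\Phi\ge0$, we find
   $$\operatorname{Var}\hat\varrho\ge n^{-2}E[\Phi^2(D_1,W_1)]-n^{-1}\sup G^2\ge c/(n^2b).$$
   For larger $b$, let $\omega\in[C_1/b,2C_1/b]$ be an odd multiple of $4$. Take type 1 with $a=\omega^{-\xi}/4$, $u=a^{1/2}e_\omega$ and $\phi=\pm e_\omega/2$. By Lemma 1, both models lie in $\mathcal Q_1$, and $\varrho_+(v)-\varrho_-(v)=c_1a/4$. Here $d(t)=(1-t)(1+ae_\omega(t)/2)+O(1/\omega)$ on $[0,1]$. Integration by parts in (3.2) gives
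   $$|\varrho_+(z)-\varrho_-(z)|\le\frac C\omega+\frac{Ca}{1+\omega|z-v|},\qquad|z-v|\le v/2.$$
   For a large constant $C_1$, the two expectations of $\hat\varrho$ thus differ by at most $c_1a/8$. One of the biases is then at least $c_1a/16\ge cb^\xi$ in modulus.

2. The lower bounds also hold when the corresponding semi-Markov process is observed on $[0,n]$. In all our examples $W_j\ge v$, and $|D_j|\ge1/4$ has conditional probability at least $1/4$ given the past. Hence there is an integer $C$ such that $T_{Cn}>n$ with probability tending to one, uniformly over the examples. On this event the path is a function of the first $Cn$ transitions. Both (3.5) and the two-point bound are bounds in probability, so they remain valid with smaller constants.

## References

[1] Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727.

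[2] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50**, 381–393.

[3] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

[4] Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

[5] Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33**, 2930–2956.

[6] Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–958.

[7] Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

[8] Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

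[9] Greenwood, P. E., Schick, A. and Wefelmeyer, W. (2011). Estimating the inter-arrival time density of Markov renewal processes under structural assumptions on the transition distribution. *Statist. Probab. Lett.* **81**, 277–282.

[10] Salem, R. and Zygmund, A. (1947). On lacunary trigonometric series. *Proc. Nat. Acad. Sci. U.S.A.* **33**, 333–338.
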